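# A SHORT PROOF OF CONSISTENCY FOR UNBIASED BOOSTING WITH CENSORED SURVIVAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Yi (2024) boost a loss function adjusted for right-censoring, and stop when one iteration barely lowers the empirical risk. Their main theorem is that the resulting estimator is consistent in the maximum norm. We prove this by examining only the last iteration. Near any function other than the target, one iteration gains a fixed amount, so the algorithm cannot stop there. The proof needs no convergence theorem for the algorithm, no empirical process bound, and no strong convexity. It covers all three censoring adjustments and every stopping threshold that tends to zero. We state the regularity conditions in full, and explain how they relate to those of the original article.

*Key words and phrases:* Boosting, compactness, consistency, right-censoring, stopping rule.

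## 1. Introduction

Boosting builds a predictor by repeatedly adding a simple function that lowers an empirical risk. For complete data, its large-sample theory is developed by Zhang and Yu (2005), Bickel, Ritov and Zakai (2006), and Biau and Cadre (2021), among others. For right-censored data, Hothorn et al. (2006) weight the loss by inverse censoring probabilities (ICPW). Chen and Yi (2024), hereafter CY, study this adjustment together with a Buckley–James (BJ) version and an augmented (AICPW) version. Their Theorem 2 states that the stopped algorithm is consistent in the maximum norm over the observed covariates. Bian, Yi and He (2025) give an analogue for missing responses.

The usual route to such a result, summarized by Delong et al. (2026), bounds two errors. One shows that the iterates approach the minimum of the empirical risk, and that the empirical risk is uniformly close to the true risk. A further step turns excess risk into distance. Censoring adds an obstacle, because the AICPW risk has negative weights and need not be convex.

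Our proof bounds neither error, and it has three parts. First, each adjusted risk is an integral against a signed measure that obeys a law of large numbers for a fixed integrand. Second, two such integrals bound the gain of an iteration from below throughout a small ball. Third, finitely many balls cover the functions that are far from the target. The conclusion is slightly stronger than that of CY: it is uniform over the support of the covariates, and the threshold need not be $n^{-\varpi}$ with $\varpi\ge1$.

The ingredients have classical sources. The finite cover is that of Wald (1949), used for estimating equations by Huber (1967). Locally uniform descent is a standard device in deterministic optimization (Zangwill (1969); Polak (1971)). The passage from the base learners to their span appears in Mason et al. (2000) and Biau and Cadre (2021). The unbiasedness identities, which we reprove, go back to Buckley and James (1979), Robins and Rotnitzky (1992), and Rubin and van der Laan (2007). Our contribution is to apply Wald's argument directly to the stopping statistic.

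One limitation should be stated at the outset. CY place their Conditions (C1)–(C5) and their proofs in a supplement that was not available to us. We therefore work from their main text, and cannot certify that their conditions imply ours. Section 2.2 identifies what we have added, and Section 5 shows that the theorem fails without the structural additions.

Sections 2 and 3 describe the setting and the estimator. Section 4 states the results, and Section 5 discusses the hypotheses. All proofs are in the appended Supplementary Material.

## 2. Notation and Framework

### 2.1. Survival data and target

Let $T$, $C$, and $X$ be the survival time, censoring time, and covariate vector. We observe $n$ independent copies $(Y_i,\Delta_i,X_i)$ of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. Write $S(t|x)=P(T>t|X=x)$ and $G(t)=P(C>t)$.

Let $\mathcal X$ be the support of $X$, and put $\|f\|=\sup_{\mathcal X}|f|$. This norm dominates the norm $\max_i|f(X_i)|$ used by CY. The class $\mathcal F$ of predictors and the class $\mathcal C$ of base learners consist of bounded continuous functions on $\mathcal X$.

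For a loss $L(u,v)$ that is convex in $v$, let $\partial L$ be its derivative in $v$, or a measurable choice of subgradient where there is none. Define
$$L_f(t,x)=L\{\log t,f(x)\},\qquad \ell_f(t,x)=\partial L\{\log t,f(x)\},\qquad Q\varphi=E\varphi(T,X).$$
The risk is $R(f)=QL_f$, and the target $f_0$ is its minimizer over $\mathcal F$.

### 2.2. Regularity conditions

Let $N_i=\#\{j:Y_j\ge Y_i\}$. As in CY, $G$ is estimated by the Kaplan–Meier estimator $\widehat G(t)=\prod_{i:Y_i\le t}(1-1/N_i)^{1-\Delta_i}$. We assume the following.

**(A1)** $C$ is independent of $(T,X)$. Given $X$, $T$ has a density concentrated on $(0,\tau)$, where $\tau<\infty$. On $[0,\tau)$, $G$ is continuous and at least $\gamma>0$, with $G(0)=1$.

**(A2)** The estimator $\widehat S(\cdot|x)$ is a possibly defective survivor function on $(0,\tau)$, and it treats the subjects symmetrically. For each $t<\tau$, $\widehat S(t|X_1)\to S(t|X_1)$ in probability.

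**(A3)** $L$ is continuous, and convex in $v$. For each $v$, the derivative in $v$ exists at $(u,v)$ for almost every $u$, and
$$E|L(\log T,v)|<\infty,\qquad E\sup_{Y\le t<\tau}|\partial L(\log t,v)|<\infty .$$

**(A4)** The minimizer $f_0$ exists and is unique. The class $\mathcal C$ is uniformly bounded. Every difference of two members of $\mathcal F$ is a uniform limit of nonnegative linear combinations of members of $\mathcal C$.

Rescaling $\mathcal C$ does not change the algorithm, so we take $\|h\|\le1$ on $\mathcal C$. The last part of (A4), the *spanning condition*, holds if $\mathcal C=-\mathcal C$ and $\mathcal F$ lies in the closed span of $\mathcal C$. Condition (A3) covers the squared, absolute, and Huber losses when the risk and $E|\log Y|$ are finite.

The main text of CY assumes the independence in (A1), a conditional density, a finite study period, positivity of $G$, and consistent estimation of $S$. It also assumes a convex differentiable loss, a unique minimizer, and base learners that are uniformly bounded on bounded sets. We have made explicit the range of $T$, the lower bound $\gamma$, the continuity and integrability requirements, and boundedness on $\mathcal X$. Our structural additions are the spanning condition and, in Theorem 1, compactness of $\mathcal F$.

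## 3. Boosting with Adjusted Loss Functions

### 3.1. A common form for the three adjustments

A term with a zero denominator is read as zero. For a function $\varphi(t,x)$, put
$$\widehat\Psi(y,x)=\frac1{\widehat S(y|x)}\int_{(y,\tau)}\varphi(t,x)\{-d\widehat S(t|x)\},$$
$$a_i=\Delta_i\varphi(Y_i,X_i),\qquad b_i=(1-\Delta_i)\widehat\Psi(Y_i,X_i),\qquad c_i=\frac{1-\Delta_i}{N_i-1}\sum_{j:Y_j\ge Y_i}\widehat\Psi(Y_i,X_j).$$
For the BJ, ICPW, and AICPW adjustments, respectively, define $Q_n\varphi$ as
$$\frac1n\sum_{i=1}^n(a_i+b_i),\qquad \frac1n\sum_{i=1}^n\frac{a_i}{\widehat G(Y_i)},\qquad \frac1n\sum_{i=1}^n\frac{a_i+b_i-c_i}{\widehat G(Y_i)}. \tag{3.1}$$
The empirical risk of CY is then $\widehat R(f)=Q_nL_f$.

Only the third formula needs comment. In equation (3.4) of CY, subject $j$ contributes
$$\frac{a_j+b_j}{\widehat G(Y_j)}-\int_{(0,Y_j]}\frac{\widehat\Psi(t,X_j)}{\widehat G(t)^2}\{-d\widehat G(t)\}.$$
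Here we read their $dG$ as the censoring distribution, as unbiasedness requires. The measure $-d\widehat G/\widehat G^2$ has mass $1/\{(N_i-1)\widehat G(Y_i)\}$ at each censored $Y_i$, so exchanging the two sums gives (3.1).

In each case, $Q_n$ is a finite signed measure, and we write $|Q_n|$ for its total variation measure. Call a measurable $\varphi$ *admissible* if each $\varphi(\cdot,x)$ is continuous almost everywhere and
$$\Phi(y)=\sup\{|\varphi(t,x)|:y\le t<\tau,\ x\in\mathcal X\}$$
satisfies $E\Phi(Y)<\infty$.

**Proposition 1.** *Assume* (A1) *and* (A2). *For each adjustment and each admissible* $\varphi$,

*(a)* $Q_n\varphi=Q\varphi+o_p(1)$;

*(b) if* $\varphi\ge0$, *then* $|Q_n|\varphi\le(4/\gamma)Q\varphi+o_p(1)$.

The proof is in Section S1. The proposition concerns one integrand at a time, and it is the only place where censoring enters the argument.

### 3.2. The boosting procedure

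At a current function $g$, Algorithm 1 of CY selects
$$\widehat h\in\operatorname*{argmin}_{h\in\mathcal C}Q_n(\ell_gh),\qquad \widehat\alpha\in\operatorname*{argmin}_{\alpha\in\mathbb R}\widehat R(g+\alpha\widehat h), \tag{3.2}$$
and moves to $g+\widehat\alpha\widehat h$. As in CY, the minimizers are presumed to exist. Ties may be broken in any way. The *gain* of this iteration is
$$D_n(g)=\widehat R(g)-\widehat R(g+\widehat\alpha\widehat h)\ge0 .$$
Starting from $f^{(0)}\in\mathcal F$, this produces iterates $f^{(m)}$. Given a threshold $\zeta_n>0$, the estimator $\widehat f_n$ is the first iterate with
$$D_n(\widehat f_n)\le\zeta_n. \tag{3.3}$$

## 4. Theoretical Results

The results below apply to each adjustment in (3.1). "With high probability" means on an event whose probability tends to one.

### 4.1. The gain of one iteration

**Proposition 2.** *Assume* (A1)–(A4), *and let* $\mathcal K\subset\mathcal F\setminus\{f_0\}$ *be compact. There is a constant* $\kappa>0$ *such that, with high probability,* $D_n(g)\ge\kappa$ *for all* $g\in\mathcal K$.

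The proof is in Section S2. No bound on the complexity of $\mathcal C$ is needed, because (3.2) lets us replace the data-dependent direction by a fixed one.

### 4.2. Consistency

**Theorem 1 (Theorem 2 of CY).** *Assume* (A1)–(A4) *and* $\zeta_n\to0$. *Suppose that* $\mathcal F$ *is compact and that* $\widehat f_n\in\mathcal F$ *with high probability. Then, for every* $\epsilon>0$,
$$P(\|\widehat f_n-f_0\|\le\epsilon)\to1\quad\text{as }n\to\infty .$$

That the final estimate belongs to $\mathcal F$ is part of the framework of CY (their Section 4.1). Compactness holds for closed Lipschitz or Hölder balls on a bounded $\mathcal X$. More generally, it holds for any closed class with finite covering numbers in $\|\cdot\|$, however fast they grow.

In finite dimensions, neither hypothesis is needed for the losses that CY implement.

**Theorem 2.** *Assume* (A1)–(A4), $E|\log Y|<\infty$, *and* $\zeta_n\to0$. *Let* $\mathcal F$ *be a finite-dimensional linear space containing* $\mathcal C$, *and fix* $f^{(0)}\in\mathcal F$. *Let* $L$ *be the squared loss, the absolute loss, or the Huber loss with a fixed parameter* $\eta$. *Then the algorithm stops with high probability, and* $\|\widehat f_n-f_0\|\to0$ *in probability.*

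This covers the additive splines in Section 4.2 of CY, with fixed knots, bounded covariates, and $\mathcal C$ the unit ball of the spline space. Both theorems are proved in Section S3.

### 4.3. Convergence of the algorithm

Theorem 1 of CY states that $R(f^{(m)})\to R(f_0)$ for a fixed sample. We do not use it, and under our conditions it fails if read literally.

To see this, take no censoring, the squared loss, and $\log T$ uniform on $(-1,1)$. Let $\mathcal F$ be the constants in $[-1,1]$, and let $\mathcal C=\{-1,1\}$. For every $m\ge1$, $f^{(m)}$ is the sample mean of the $\log T_i$. Its excess risk is the square of that mean, which is positive almost surely.

The statement becomes true if $n$ also grows, or if $R$ is replaced by $\widehat R$.

**Theorem 3.** *Assume* (A1)–(A4). *Run the algorithm without stopping, and suppose that* $\mathcal F$ *is compact and contains all iterates.*

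*(a) As* $n\to\infty$, $\limsup_{m\to\infty}\{R(f^{(m)})-R(f_0)\}\to0$ *in probability.*

*(b) Fix the sample. If* $L$ *is differentiable in* $v$ *and* $\widehat R$ *is convex, as it is for BJ and ICPW, then* $\widehat R(f^{(m)})\to\min_{\mathcal F}\widehat R$.

The proof is in Section S4.

## 5. Discussion

None of the structural hypotheses of Theorem 1 can simply be deleted. Without the spanning condition, we could take $\mathcal C=\{-1,1\}$ and $f^{(0)}=0$. All iterates would then be constant, and could not approach a nonconstant $f_0$.

Compactness cannot be weakened to boundedness. Use the response and loss of Section 4.3, with an independent $X$ uniform on $[0,1]$. Let $\mathcal C$ and $\mathcal F$ be the continuous functions bounded by $1$ and $2$, respectively, and let $f^{(0)}=f_0=0$.

If the residuals are $r_i$, we may take $\widehat h$ to interpolate their signs linearly and to be constant beyond the extreme $X_i$. (A zero residual is given sign $1$.) Then $\widehat\alpha=n^{-1}\sum|r_i|$, and the gain is $\widehat\alpha^2$. The largest $|r_i|$ never increases, so all iterates lie in $\mathcal F$. Yet (3.3) gives
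$$\max_i|\widehat f_n(X_i)-f_0(X_i)|\ge\frac1n\sum_{i=1}^n|\log T_i|-\zeta_n^{1/2}\to\frac12\quad\text{almost surely}.$$

Finally, replace $\mathcal F$ in this example by the compact class of constants in $[-1,1]$. The estimator is unchanged and still inconsistent. Thus, the requirement $\widehat f_n\in\mathcal F$ cannot be omitted, and it does not follow from boundedness of the base learners.

## Supplementary Material

Beyond textbook facts, we use one published result. Wang (1987) proves that, for independent and identically distributed data under independent censoring, the Kaplan–Meier estimator converges in probability uniformly up to the largest observation. With the roles of $T$ and $C$ exchanged, this reads
$$\sup_{t\le\max_iY_i}|\widehat G(t)-G(t)|=o_p(1). \tag{S.1}$$
CY invoke the same result for the consistency of $\widehat G$.

### S1. Proof of Proposition 1

Write $\varphi$ also for $\varphi(T,X)$. Define $\Psi(y,x)=E(\varphi|T>y,X=x)$ and $\overline\Psi(y)=E(\varphi|T>y)$, and put
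$$b_i^0=(1-\Delta_i)\Psi(Y_i,X_i),\qquad c_i^0=(1-\Delta_i)\overline\Psi(Y_i).$$
The functions $\widehat\Psi$, $\Psi$, and $\overline\Psi$ are bounded in absolute value by $\Phi(y)$. Hence, $a_i,b_i,c_i,b_i^0$, and $c_i^0$ are all bounded in absolute value by $2\Phi(Y_i)$.

*Step 1: removing the estimators.* Let $e_j=\mathbb I(Y_j\ge Y_1)\,|\widehat\Psi-\Psi|(Y_1,X_j)$, and fix $j\in\{1,2\}$. By (A2), every subsequence has a further subsequence along which, almost surely, $\widehat S(t|X_j)\to S(t|X_j)$ for all rational $t<\tau$. The limit is continuous and vanishes at $\tau$, so monotonicity makes the convergence uniform on $[Y_1,\tau)$.

The corresponding measures on $(Y_1,\tau)$ therefore converge weakly, and the limit has a density. On this interval, $\varphi(\cdot,X_j)$ is bounded and almost everywhere continuous, so its integrals converge. If $Y_j\ge Y_1$, the limiting denominator satisfies $S(Y_1|X_j)\ge S(T_j|X_j)>0$ almost surely. Thus, $e_j\to0$ in probability, and $Ee_j\to0$ by dominated convergence.

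It follows that $E|b_1-b_1^0|\to0$ and, by symmetry, that $n^{-1}\sum_je_j=o_p(1)$. Given $Y_1=y$, the law of large numbers yields
$$\frac1n\sum_{j}\mathbb I(Y_j\ge y)\Psi(y,X_j)\to P(Y\ge y)\overline\Psi(y),\qquad \frac{N_1-1}n\to P(Y\ge y).$$
The last limit is positive for almost every value of $Y_1$. Hence, $c_1\to c_1^0$ in probability, and in mean by domination. Symmetry now gives
$$\frac1n\sum_{i=1}^n\big(|b_i-b_i^0|+|c_i-c_i^0|\big)=o_p(1).$$
By (S.1) and $G\ge\gamma$, we also have $\max_i|1/\widehat G(Y_i)-1/G(Y_i)|=o_p(1)$. Because $n^{-1}\sum\Phi(Y_i)=O_p(1)$, we may replace $(\widehat G,b_i,c_i)$ in (3.1) by $(G,b_i^0,c_i^0)$ at a cost of $o_p(1)$.

*Step 2: computing the means.* The summands are now independent, identically distributed, and integrable. Dropping the index, the independence of $C$ and $(T,X)$ gives
$$a=\Delta\varphi,\quad E(\Delta|T,X)=G(T),\quad b^0=E\{(1-\Delta)\varphi|Y,\Delta,X\},\quad c^0=E\{(1-\Delta)\varphi|Y,\Delta\}.$$
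Consequently,
$$E(a+b^0)=Q\varphi,\qquad E\frac{a}{G(Y)}=Q\varphi,\qquad E\frac{b^0-c^0}{G(Y)}=0,$$
and the law of large numbers proves (a).

For (b), note that each of $a_i,b_i,c_i$ integrates $\varphi$ against a positive measure. With high probability, $\min_i\widehat G(Y_i)\ge\gamma/2$, and then
$$|Q_n|\varphi\le\frac2{\gamma n}\sum_{i=1}^n(a_i+b_i+c_i)=\frac2\gamma\big[Q\varphi+E\{(1-\Delta)\varphi\}\big]+o_p(1)\le\frac4\gamma Q\varphi+o_p(1).\qquad\square$$

### S2. Proof of Proposition 2

We first note that $\partial L$ is jointly continuous at each point where $L$ is differentiable in $v$. Indeed, it lies between the left and right difference quotients of any fixed step, and these are continuous in $(u,v)$. By (A3) and the monotonicity of $\partial L$ in $v$, the functions $\ell_f$ and $\ell_fh$ are therefore admissible for bounded continuous $f$ and $h$.

*Step 1: a deterministic bound.* Fix $f\in\mathcal F$, $h\in\mathcal C$, and $\delta>0$, and put $w_\delta=\ell_{f+2\delta}-\ell_{f-2\delta}\ge0$. Let $\|g-f\|\le\delta$, and let $\widehat h$ be the direction selected at $g$. By monotonicity, $\ell_f$, $\ell_g$, and $\ell_{g+\delta\widehat h}$ all lie between $\ell_{f-2\delta}$ and $\ell_{f+2\delta}$. Hence, $|\ell_gh-\ell_fh|\le w_\delta$, and convexity of $L$ gives
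$$0\le L_{g+\delta\widehat h}-L_g-\delta\ell_g\widehat h\le\delta(\ell_{g+\delta\widehat h}-\ell_g)\widehat h\le\delta w_\delta .$$
Using first the choice of $\widehat\alpha$ and then the choice of $\widehat h$ in (3.2), we obtain
$$\begin{aligned}
-\frac{D_n(g)}\delta\le\frac{\widehat R(g+\delta\widehat h)-\widehat R(g)}{\delta}
&\le Q_n(\ell_g\widehat h)+|Q_n|w_\delta\\
&\le Q_n(\ell_gh)+|Q_n|w_\delta\\
&\le Q_n(\ell_fh)+2|Q_n|w_\delta .
\end{aligned} \tag{S.2}$$
The last expression involves neither $g$ nor $\widehat h$.

*Step 2: choosing $h$ and $\delta$.* Let $f\in\mathcal K$. By convexity of $L$ and uniqueness of $f_0$,
$$Q\{\ell_f(f_0-f)\}\le R(f_0)-R(f)<0 .$$
The map $k\mapsto Q(\ell_fk)$ is linear and continuous in $\|\cdot\|$. The spanning condition therefore supplies an $h\in\mathcal C$ with $Q(\ell_fh)<0$.

As $\delta\downarrow0$, (A1) and (A3) give $w_\delta(T,X)\downarrow0$ almost surely, so $Qw_\delta\to0$. Choose $\delta>0$ such that
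$$\beta=-Q(\ell_fh)-(8/\gamma)Qw_\delta>0 .$$
Apply Proposition 1 to the two fixed functions $\ell_fh$ and $w_\delta$. By (S.2), with high probability, $D_n(g)\ge\delta\beta/2$ for all $g$ with $\|g-f\|\le\delta$.

*Step 3: a finite cover.* Step 2 attaches an open ball to each $f\in\mathcal K$, and finitely many of these balls cover $\mathcal K$. Intersect the corresponding events, and let $\kappa$ be the smallest of the corresponding numbers $\delta\beta/2$. $\square$

### S3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Proposition 2 to the compact set $\mathcal K=\{f\in\mathcal F:\|f-f_0\|\ge\epsilon\}$. For large $n$, we have $\zeta_n<\kappa$, so (3.3) implies that $\widehat f_n\notin\mathcal K$ with high probability. Because $\widehat f_n\in\mathcal F$ with high probability, the result follows. $\square$

*Proof of Theorem 2.* Let $(q,\rho)$ be $(2,1)$, $(1,1)$, or $(1,\eta)$ for the squared, absolute, or Huber loss, respectively. For some constant $A$,
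$$\big|L(u,v)-L(u,0)-\rho|v|^q\big|\le A(1+|u|)|v|^{q-1}, \tag{S.3}$$
where $|v|^0=1$. This is immediate for the first two losses, and the Huber loss differs from $\eta|u-v|$ by at most $\eta^2/2$.

On the compact unit sphere of $\mathcal F$, the map $g\mapsto Q|g|^q$ is continuous. It is positive because $\mathcal X$ is the support of $X$, so it is at least $2\lambda$ for some $\lambda>0$. On the same sphere, $g\mapsto Q_n|g|^q$ has Lipschitz constant at most $2|Q_n|1$, which is below $10/\gamma$ with high probability. Applying Proposition 1 on a fine finite net shows that, with high probability, $Q_n|g|^q\ge\lambda$ on the whole sphere.

The function $1+|\log t|$ is admissible. Hence, (S.3) and Proposition 1(b) give a constant $B$ such that, with high probability,
$$\widehat R(f)-\widehat R(f^{(0)})\ge\rho\lambda\|f\|^q-B\|f\|^{q-1}-B\quad\text{for all }f\in\mathcal F.$$
The right side is bounded below, so the gains are summable and the algorithm stops. It is also positive outside a ball of fixed radius $r\ge\|f_0\|$. Because $\widehat R(f^{(m)})$ is nonincreasing, all iterates lie in that ball. The ball is compact and satisfies (A4), so Theorem 1 applies to it. $\square$

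### S4. Proof of Theorem 3

Both $R$ and $\widehat R$ are continuous on $\mathcal F$. In particular, $\widehat R$ is bounded there, so $D_n(f^{(m)})\to0$ as $m\to\infty$.

(a) Apply Proposition 2 to $\mathcal K=\{f\in\mathcal F:R(f)\ge R(f_0)+\epsilon\}$. With high probability, only finitely many iterates lie in $\mathcal K$.

(b) Let $f$ be a limit point of the iterates, and let $h\in\mathcal C$. Applying (S.2) along a subsequence converging to $f$ gives $Q_n(\ell_fh)\ge-2|Q_n|w_\delta$. By differentiability, $w_\delta\downarrow0$ everywhere as $\delta\downarrow0$, so $Q_n(\ell_fh)\ge0$.

The spanning condition then yields $Q_n\{\ell_f(g-f)\}\ge0$ for all $g\in\mathcal F$. This is the derivative of the convex function $\widehat R$ at $f$ in the direction $g-f$, so $f$ minimizes $\widehat R$ over $\mathcal F$. The nonincreasing sequence $\widehat R(f^{(m)})$ converges to $\widehat R(f)$. $\square$
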